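# Kemeny's Constant and the Truncation Length of Random Walks on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal of the fundamental matrix of a digraph determines its walk centralities, and is estimated in practice from truncated random walks. Xia and Zhang use this approach to compute Kemeny's constant $K$, with a truncation length exponential in the diameter. We show how far this length can be reduced. Let $T$ be the inverse absolute spectral gap, let $0<\epsilon\le1$, and put $\Lambda=\log(20(K+T)/\epsilon)$. For every finite irreducible aperiodic Markov chain, length $K+15\sqrt{KT\Lambda}+12T\Lambda$ gives every diagonal entry to additive error $\epsilon$. The same expression bounds the mixing time. We then construct digraphs of out-degree two, with loops, on which the leading coefficient $1$ cannot be lowered. For large $T$, and for $K$ between $T$ and $T^2$ up to constant factors, they show that the other two terms also have the optimal order.

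## 1 Introduction

Random walks are widely used to rank the nodes of a network and to measure its connectivity. Two standard quantities for these tasks are the walk centrality $H_s$, the mean time to reach node $s$ from a stationary start, and Kemeny's constant $K$, the mean time to reach a stationary target. Both can be read from the diagonal of the fundamental matrix $F$. On large networks this diagonal is approximated by counting the returns of walks that stop after $l$ steps, so $l$ governs both the cost and the bias.

Xia and Zhang [1] analyzed this truncation on digraphs. For the trace of $F$, they showed that length $T\log(nT/\epsilon)$ suffices, where $n$ is the number of nodes and $T$ is the inverse absolute spectral gap. Their algorithm TreeMC also needs a single diagonal entry. Since the transition matrix need not be diagonalizable, they use for this entry a length that is exponential in the diameter. This raises two questions. Does the spectrum also control a single entry? If so, how short can the walks be?

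We show that the answer is governed by Kemeny's constant itself. Write $\Lambda=\log(20(K+T)/\epsilon)$, where $0<\epsilon\le1$. Our contributions are the following.

- **An upper bound with leading term $K$.** For every finite irreducible aperiodic chain, length $K+15\sqrt{KT\Lambda}+12T\Lambda$ suffices for all diagonal entries, and the chain has mixed by that time (Theorem 3.5). A mixing bound with leading term $K$ was known for reversible chains with nonnegative eigenvalues [2]. We know of no earlier one for general chains.
- **A matching construction.** We give digraphs of out-degree two, with loops, on which length $(1-\delta)K$ leaves an error of at least $(\delta^2/15-o(1))K$, provided $T/\log(K/T)\to\infty$. For large $T$, and $T\le K\le T^2$ up to constant factors, they require length $K+\Omega(\sqrt{KT\Lambda}+T\Lambda)$ (Theorem 4.4).
- **A threshold for TreeMC.** The large error occurs at the node that TreeMC selects. Among digraphs with $K\to\infty$ and $T\log K=o(K)$, its worst-case relative truncation bias vanishes above length $(1+\delta)K$ and does not vanish below $(1-\delta)K$ (Corollary 5.1).

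The lower bounds concern the truncated sum. They do not restrict algorithms that estimate $F$ in other ways.

## 2 Preliminaries

### 2.1 Notations

Logarithms are natural, and $x_+=\max\{x,0\}$. We write $\|X\|$ and $\|X\|_{\mathrm F}$ for the spectral and Frobenius norms of a matrix. The matrix $X_{-s}$ is $X$ without row and column $s$.

| Notation | Description |
|---|---|
| $P,\ \pi$ | Transition matrix and stationary distribution |
| $1=\lambda_1,\lambda_2,\dots,\lambda_n$ | Eigenvalues of $P$, with multiplicity |
| $\lambda,\ T$ | $\max_{i\ge2}\lvert\lambda_i\rvert$ and $1/(1-\lambda)$ |
| $R(z)$ | $(I-zP)^{-1}$ |
| $\Delta_i(l)$ | Truncation error at node $i$ |
| $\Lambda$ | $\log(20(K+T)/\epsilon)$ |

### 2.2 Graph and Random Walk

All digraphs are strongly connected and aperiodic, with $n\ge2$ nodes. Loops are allowed, but parallel edges are not. The walk moves to a uniformly chosen out-neighbor. Section 3 applies more generally to every irreducible aperiodic stochastic matrix $P$.

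The fundamental matrix and its truncation at an integer $l\ge0$ are
$$F=\sum_{k=0}^{\infty}(P^k-\mathbf 1\pi^\top),\qquad F^{(l)}=\sum_{k=0}^{l}(P^k-\mathbf 1\pi^\top).$$
We study the error
$$\Delta_i(l)=F_{ii}-F^{(l)}_{ii}=\sum_{k>l}(P^k_{ii}-\pi_i).$$

### 2.3 Walk Centrality and Kemeny's Constant

The standard identities are
$$H_s=\frac{F_{ss}}{\pi_s},\qquad K=\operatorname{Tr}F=\sum_{i=2}^n\frac1{1-\lambda_i}.$$
Each summand has real part between $1/2$ and $T$, so $(n-1)/2\le K\le(n-1)T$. By [1, Theorem 3.5], every node $s$ satisfies
$$K=\operatorname{Tr}\big((I-P_{-s})^{-1}\big)-F_{ss}/\pi_s. \tag{1}$$

### 2.4 Existing Methods

TreeMC applies (1) at a node $s$ of largest stationary probability. It estimates the first term by sampling spanning trees and the second by truncated walks. The walk length comes from [1, Lemma 3.4]. For diameter $\tau$ and maximum out-degree $d$, that lemma asserts $|\Delta_i(l)|\le\epsilon$ whenever
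$$l\ge\frac{\tau\log(n\epsilon\tau^{-1}d^{-\tau})}{\log(1-nd^{-\tau})}+\tau-1. \tag{2}$$

Its proof assumes that any two nodes are joined by a walk of exactly $\tau$ steps, and the statement can fail. Take the edges $1\to2$, $2\to1$, $2\to3$ and $3\to1$, so that $n=3$ and $d=\tau=2$. For $\epsilon=1/384$, condition (2) allows $l=11$. The nontrivial eigenvalues are $(-1\pm\mathrm i)/2$, whose fourth power is $-1/4$, and $F_{11}=8/25$. Hence
$$|\Delta_1(11)|=\frac{8}{25}\cdot\frac1{4^3}=\frac1{200}>\epsilon.$$
Theorem 3.5 below replaces this lemma.

## 3 Theoretical Results

We bound $R(z)$ on a circle slightly larger than the unit circle and then extract its coefficients. The bound comes from comparing $R(z)$ with its value at the reflected point $1/\bar z$, where it has a probabilistic meaning.

### 3.1 Estimates for the Resolvent

We begin with three elementary facts. Proofs omitted from the main text are in Appendix A.

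**Lemma 3.1.** *The following hold.*

*(a) For $0<x<1$,*
$$\Big|\operatorname{Tr}R(x)-\frac1{1-x}-K\Big|\le\Big(\frac1x-1\Big)KT.$$

*(b) For complex $w$ with $|w|=r<1$, we have $\sum_{i\ge2}|1-w\lambda_i|^{-2}\le T\operatorname{Tr}R(r)$.*

*(c) For $0<\beta\le r<1$ and every node $i$, we have $R(\beta)_{ii}\le R(r)_{ii}\le\frac{1-\beta}{1-r}R(\beta)_{ii}$.*

The next lemma is the source of the sharp leading coefficient. It controls a whole row of the resolvent by diagonal entries.

**Lemma 3.2.** *Let $0<\alpha,\beta<1$ and $r=\sqrt{\alpha\beta}$. Let $\nu$ be a positive vector with $\alpha\nu^\top P\le\nu^\top$ entrywise. Then, for every node $i$,*
$$\sum_j\frac{\nu_i}{\nu_j}R(r)_{ij}^2\le\frac{R(r)_{ii}^2}{(1-\beta)R(\beta)_{ii}}.$$

*Proof.* Let $q_k(j)$ be the probability that a walk from $i$ is at $j$ at time $k$ and avoids $i$ at times $1,\dots,k$. Put $g_x(j)=\sum_{k\ge0}x^kq_k(j)$. Splitting a walk at its last visit to $i$ gives
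$$R(x)_{ij}=R(x)_{ii}\,g_x(j).$$
Every row of $R(\beta)$ sums to $1/(1-\beta)$. Therefore
$$\sum_jg_\beta(j)=\frac1{(1-\beta)R(\beta)_{ii}}.$$

We claim that $g_\alpha(j)\le\nu_j/\nu_i$. Let $g^{(m)}=\sum_{k\le m}\alpha^kq_k$. The bound holds for $g^{(0)}$, and $g^{(m)}(i)=1$ for all $m$. For $j\ne i$, induction on $m$ gives
$$g^{(m+1)}(j)=\alpha\sum_ug^{(m)}(u)P_{uj}\le\frac{\alpha(\nu^\top P)_j}{\nu_i}\le\frac{\nu_j}{\nu_i}.$$
This proves the claim.

By the Cauchy–Schwarz inequality, $g_r(j)^2\le g_\alpha(j)g_\beta(j)\le(\nu_j/\nu_i)g_\beta(j)$. Multiply by $(\nu_i/\nu_j)R(r)_{ii}^2$ and sum over $j$. ∎

To pass from a Frobenius norm to the norm of an inverse, we use Carleman's inequality [6]. A short proof is included in the appendix.

**Lemma 3.3 (Carleman).** *Let $B$ be a complex square matrix whose eigenvalues $\zeta_1,\dots,\zeta_n$ all differ from $1$. Then*
$$\log\|(I-B)^{-1}\|\le\frac12+\frac12\|B\|_{\mathrm F}^2-\sum_i\big(\log|1-\zeta_i|+\operatorname{Re}\zeta_i\big).$$

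### 3.2 Convergence after Time $K$

**Theorem 3.4.** *Let $P$ be irreducible and aperiodic, and let $0<\theta\le1/(4T)$. For every node $u$ and every integer $k\ge1$,*
$$\sum_j|P^k_{uj}-\pi_j|\le\frac{50}{\theta^2}\exp\big(18\theta^2KT-\theta(k-K)\big).$$

*Proof.* Put $r=e^{-\theta}$, $\alpha=e^{-\theta^2}$ and $\beta=r^2/\alpha$. Then $r^2\le\beta\le r$, so $1-\beta\le2(1-r)$. Since $\theta\le1/4$, we have
$$e^\theta-1\le1.14\theta,\qquad e^{2\theta}-1\le2.6\theta,\qquad 1-\alpha\ge\theta^2/2.$$
Concavity of $1-e^{-x}$ also gives
$$\frac{1-r^2}{1-\beta}\le\frac{2\theta}{2\theta-\theta^2}\le1+\theta.$$

Let $\nu^\top$ be row $u$ of $(1-\alpha)R(\alpha)$. It is a positive probability vector with $\alpha\nu^\top P\le\nu^\top$ and $\nu_u\ge\theta^2/2$. For a matrix $X$, write
$$\tilde X=\operatorname{diag}(\nu)^{1/2}\,X\,\operatorname{diag}(\nu)^{-1/2}.$$

Fix $z$ with $|z|=e^\theta$, and note that $1<|z|<1/\lambda$. Put $w=r^2z=1/\bar z$ and $B=(1-r^2)R(w)$. Direct multiplication gives
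$$I-B=r^2(I-zP)R(w),\qquad (I-B)^{-1}=I+(e^{2\theta}-1)R(z). \tag{3}$$
We apply Lemma 3.3 to $\tilde B$ and bound its terms in turn.

*The Frobenius norm.* Set $p=R(r)_{ii}$ and $q=R(\beta)_{ii}$. Lemma 3.1(c) gives $q\le p\le2q$, and hence $p^2/q\le3p-2q$. Moreover, $|R(w)_{ij}|\le R(r)_{ij}$. Lemma 3.2 therefore yields
$$\|\tilde B\|_{\mathrm F}^2\le\frac{(1-r^2)^2}{1-\beta}\big(3\operatorname{Tr}R(r)-2\operatorname{Tr}R(\beta)\big).$$
By Lemma 3.1(a), the last factor is at most
$$\frac3{1-r}-\frac2{1-\beta}+K+(3\cdot1.14+2\cdot2.6)\theta KT\le\frac2{1-r}+K+9\theta KT.$$
Using $1-r^2\le2\theta$, $1+r\le2$ and $T\ge1$, we obtain
$$\tfrac12\|\tilde B\|_{\mathrm F}^2\le(1+\theta)(2+\theta K+9\theta^2KT)\le2.5+\theta K+12.25\,\theta^2KT. \tag{4}$$

*The eigenvalues.* The eigenvalues of $\tilde B$ are $\zeta_i=(1-r^2)/(1-w\lambda_i)$. For $i=1$, we have $\operatorname{Re}\zeta_1>0$ and
$$|1-\zeta_1|=r^2\,\frac{|1-z|}{|1-w|}=r.$$
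For $i\ge2$, we have $|\zeta_i|\le2\theta T\le1/2$, which implies $\log|1-\zeta_i|+\operatorname{Re}\zeta_i\ge-|\zeta_i|^2$. Parts (b) and (a) of Lemma 3.1 give
$$\sum_{i\ge2}|\zeta_i|^2\le(1-r^2)^2\,T\operatorname{Tr}R(r)\le4\theta T+4\theta^2KT(1+1.14\theta T)\le1+5.2\,\theta^2KT.$$
Combining these estimates with (4) and Lemma 3.3 shows that, on the whole circle $|z|=e^\theta$,
$$\log\|(I-\tilde B)^{-1}\|\le4.25+\theta K+18\theta^2KT. \tag{5}$$

*The coefficients.* For $|z|<1/\lambda$ and $z\ne1$,
$$R(z)=\frac{\mathbf 1\pi^\top}{1-z}+\sum_{k\ge0}(P^k-\mathbf 1\pi^\top)z^k.$$
On $|z|=e^\theta$, the first term expands in negative powers of $z$ only. For $k\ge1$, (3) thus shows that $X=P^k-\mathbf 1\pi^\top$ is the Laurent coefficient of $z^k$ in $(I-B)^{-1}/(e^{2\theta}-1)$. Cauchy's estimate and (5) give
$$\|\tilde X\|\le\frac{e^{4.25}}{2\theta}\exp\big(18\theta^2KT-\theta(k-K)\big).$$

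If $f$ has entries in $[-1,1]$, then $\sum_j\nu_jf_j^2\le1$. Hence $|(Xf)_u|\le\nu_u^{-1/2}\|\tilde X\|\le(\sqrt2/\theta)\|\tilde X\|$. Take $f_j$ to be the sign of $X_{uj}$, and use $e^{4.25}/\sqrt2<50$. ∎

Optimizing $\theta$ gives the truncation length.

**Theorem 3.5.** *Let $P$ be irreducible and aperiodic, let $0<\epsilon\le1$, and suppose that*
$$l\ge K+15\sqrt{KT\Lambda}+12T\Lambda.$$
*Then every node $i$ satisfies $|\Delta_i(l)|\le\epsilon$ and $\sum_j|P^l_{ij}-\pi_j|\le\epsilon$.*

In particular, if $K\to\infty$ and $T\log K=o(K)$ along a sequence of chains, then their mixing times are at most $(1+o(1))K$. Neither reversibility nor laziness is needed.

## 4 Design of Hard Instances

### 4.1 A Digraph of Out-Degree Two

Our instances adapt the winning streak chain [5]. A counter advances slowly and is occasionally reset to its lowest value. Both events are triggered by runs of coin flips, so no edge weights are needed.

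Fix integers $b,h\ge2$ and put
$$N=2^b,\qquad U=2^h,\qquad\mu=2U-2.$$
The digraph $G_{b,h}$ has a node $\star$ and nodes $(x,j)$ for $1\le x\le N$ and $0\le j<h+b$. We call $x$ the *counter* and $j$ the *level*, and assign level $h+b$ to $\star$. Each node has two out-edges, labeled $0$ and $1$.

| Node | Edge labeled $0$ | Edge labeled $1$ |
|---|---|---|
| $(x,j)$ with $j<h$ | $(x,0)$ | $(x,j+1)$ |
| $(x,j)$ with $h\le j<h+b-1$ | $(\min\{x+1,N\},0)$ | $(x,j+1)$ |
| $(x,h+b-1)$ | $(\min\{x+1,N\},0)$ | $\star$ |
| $\star$ | $(1,0)$ | $\star$ |

The walk reads independent fair bits, and its level is the length of the current run of ones, capped at $h+b$. Call a run of ones *long* if its length is at least $h$, and *resetting* if its length is at least $h+b$. When a resetting run ends, the counter becomes $1$. When any other long run ends, the counter increases by one, up to $N$.

**Lemma 4.1.** *The digraph $G_{b,h}$ is strongly connected and aperiodic, and*
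$$U\le T\le2U,\qquad K=(N-1)\mu+h+Nb\ge NU.$$

### 4.2 Return Probabilities

Let $W_1,W_2,\dots$ be independent copies of the number of fair bits needed to see $h$ consecutive ones. Their mean is $\mu$. Put $S_i=W_1+\dots+W_i$.

**Lemma 4.2.** *The node $s=(N,0)$ is the unique node of largest stationary probability, and $1/(2e)<\pi_s\le1/2$. For every $l\ge0$,*
$$\Delta_s(l)\ge\frac1{2eN}\sum_{i=1}^{N-1}\mathbb E\,(S_i-l)_+. \tag{6}$$

*Proof.* Start the walk at $s$ and let it read $\omega_1,\dots,\omega_k$, where $k\ge1$. It ends at level $0$ exactly when $\omega_k=0$.

Reverse the preceding bits by setting $\xi_i=\omega_{k-i}$ for $1\le i<k$, and extend $\xi$ to an infinite fair sequence. Let the first resetting run of $\xi$ be its $J$-th long run, and let $Y$ be the position at which this run reaches length $h+b$. A long run is resetting with probability $1/N$, so
$$\Pr(J=i)=\frac1N\Big(1-\frac1N\Big)^{i-1}.$$

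Suppose that $\omega_k=0$. If $Y\ge k$, the walk has seen no reset and ends at $s$. If $Y<k$, its last reset was followed by $J-1$ long runs, so it ends at $(\min\{J,N\},0)$. Letting $k\to\infty$ gives
$$\pi_s=\tfrac12\Pr(J\ge N)=\tfrac12(1-1/N)^{N-1}>\frac1{2e}.$$
It also gives $\pi_{(x,0)}=\tfrac12\Pr(J=x)\le1/8$ for $x<N$. Finally, $\pi_{(x,j)}=2^{-j}\pi_{(x,0)}$ and $\pi_\star=2^{-h-b}$. Hence $s$ is the unique maximizer.

The same description shows that $P^k_{ss}-\pi_s=\tfrac12\Pr(J<N,\ Y\ge k)$. Summing over $k>l$ gives
$$\Delta_s(l)=\tfrac12\,\mathbb E\big[(Y-l)_+;\ J<N\big].$$

Realize $W_i$ as the waiting time for $h$ consecutive ones in $\xi$, counted from just after the zero that ends the $(i-1)$-st long run, or from the start if $i=1$. The variable $J$ depends only on how far the long runs continue beyond length $h$. It is therefore independent of the $W_i$. Since $Y\ge S_J$ and $\Pr(J=i)\ge1/(eN)$ for $i<N$, inequality (6) follows. ∎

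### 4.3 Lower Bounds on the Truncation Length

The mean of $S_{N-1}$ accounts for the leading term $K$. Its upward fluctuations account for the other two terms.

**Lemma 4.3.** *There are absolute constants $c_0,C_0>0$ such that, for all integers $M,m\ge1$ and $h\ge2$,*
$$\Pr\Big(S_M\ge M\mu+c_0U\big(\sqrt{Mm}+m\big)\Big)\ge e^{-C_0m}.$$

**Theorem 4.4.** *Let $s$ be the node of largest stationary probability in $G_{b,h}$.*

*(a) For all $b,h\ge2$ and $l\ge0$,*
$$\Delta_s(l)\ge\frac{(K-h-Nb-l)_+^2}{15K}.$$

*(b) There are absolute constants $c,h_0>0$ with the following property. If $2\le b\le h$, $h\ge h_0$ and $0<\epsilon\le1$, then $\Delta_s(l)>\epsilon$ for every*
$$l\le K+c\big(\sqrt{KT\Lambda}+T\Lambda\big).$$

*Proof.* (a) Apply Jensen's inequality in (6) and compare the sum with an integral:
$$\Delta_s(l)\ge\frac1{2eN}\int_0^{N-1}(x\mu-l)_+\,dx=\frac{((N-1)\mu-l)_+^2}{4eN\mu}.$$
Now use $(N-1)\mu=K-h-Nb$, $N\mu\le4K/3$ and $16e/3<15$.

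(b) Put $M=N-\lceil\sqrt N\rceil$, so that $M\ge N/2$. Keeping only the terms with $i\ge M$ in (6) gives
$$\Delta_s(l)\ge\frac U{2e}\Pr\big(S_M\ge l+U\sqrt N\big). \tag{7}$$
Since $N\le U$, $h\le U$ and $b\le1.1\sqrt N$, Lemma 4.1 gives
$$K-M\mu\le h+Nb+\mu\sqrt N\le4U\sqrt N,\qquad K\le4NU,\qquad K+T\le5U^2.$$

Choose $m=\lfloor\Lambda/(4C_0)\rfloor$. We have $\Lambda\ge h\log2$. For a sufficiently large $h_0$, it follows that $m\ge\Lambda/(8C_0)$ and $c_0\sqrt{Mm}\ge10\sqrt N$.

Suppose that
$$l\le K+\tfrac12c_0U\big(\sqrt{Mm}+m\big). \tag{8}$$
Then $l+U\sqrt N\le M\mu+c_0U(\sqrt{Mm}+m)$. By (7) and Lemma 4.3,
$$\Delta_s(l)\ge\frac U{2e}\,e^{-\Lambda/4}\ge\frac U{2e}\Big(\frac\epsilon{100U^2}\Big)^{1/4}\ge\frac{\epsilon\sqrt U}{8e}.$$
This exceeds $\epsilon$ when $h\ge9$. Finally, $U^2M\ge KT/16$ and $U\ge T/2$. The right side of (8) is therefore at least $K+c(\sqrt{KT\Lambda}+T\Lambda)$ for an absolute constant $c>0$. ∎

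In part (a), $h+Nb=o(K)$ whenever $2^h/b\to\infty$. In part (b), $T=\Theta(2^h)$ and $K/T=\Theta(2^b)$. The instances of part (b) thus cover the range $T\le K\le T^2$, up to constant factors, for all large $T$. On them, Theorem 3.5 is tight in all three terms and for every $\epsilon\le1$, apart from the constants $15$ and $12$.

## 5 Consequences for TreeMC

### 5.1 Threshold for the Truncation Bias

Let $s$ maximize $\pi_s$. Truncating the second term of (1) replaces $K$ by
$$K_l=\operatorname{Tr}\big((I-P_{-s})^{-1}\big)-F^{(l)}_{ss}/\pi_s=K+\Delta_s(l)/\pi_s.$$
The difference $K_l-K$ is a bias, which additional samples do not remove.

**Corollary 5.1.** *Fix $0<\delta<1$.*

*(a) Along any sequence of digraphs with $K\to\infty$ and $T\log K=o(K)$, choosing $l\ge(1+\delta)K$ gives $K_l/K\to1$.*

*(b) The digraphs $G_{h,h}$ form such a sequence as $h\to\infty$. On them, choosing $l\le(1-\delta)K$ gives $K_l/K\ge1+2\delta^2/15-o(1)$.*

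*Proof.* For (a), apply Theorem 3.5 with $\epsilon=1/K$. Its hypothesis eventually holds, because $\Lambda=O(\log K)$. Since $\pi_s\ge1/n$, we obtain $|K_l-K|\le n/K\le4$. For (b), combine Lemma 4.1 and Theorem 4.4(a) with $\pi_s\le1/2$. ∎

Sampling one spanning tree in TreeMC takes $K+H_s$ steps in expectation [1]. In the regime of the corollary, a truncated walk therefore need cost no more than about one tree.

### 5.2 A Numerical Instance

The digraph $G_{10,10}$ has $20{,}481$ nodes, $K=2{,}103{,}308$ and $T\le2048$. Its diameter is at least $11{,}253$. The table evaluates the bounds at $\epsilon=1$. No simulation is involved.

| Quantity | Length $l$ | Outcome |
|---|---|---|
| Trace, by [1, Lemma 3.2] | $36{,}000$ | Error at most $1$ |
| Entry $F_{ss}$, by Theorem 4.4(a) | $10^6$ | Error above $37{,}000$ |
| Every diagonal entry, by Theorem 3.5 | $6.7\times10^6$ | Error at most $1$ |
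| Length prescribed by (2) | Above $2^{11000}$ | Far more than needed |

## 6 Related Work

**Reversible chains.** For a reversible chain, $|P^k_{ii}-\pi_i|\le\lambda^k$, so length $O(T\log(T/\epsilon))$ suffices for each diagonal entry. Oliveira and Peres [10] give finer estimates for return probabilities. The closest predecessor of our mixing bound is Jerison's Theorem 1.4 [2], which builds on work of Diaconis, Fill and Miclo, including [7, 8]. For reversible chains with nonnegative eigenvalues, it bounds the distance to stationarity by the tail of a sum of geometric variables with total mean $K$. Its proof uses an intertwining matrix that can have negative entries without reversibility. Theorem 3.4 gives an exponential tail bound with the same center for all irreducible aperiodic chains.

**Spectral bounds without reversibility.** For general chains, Jerison [2] bounds the mixing time by $O(nT\log(2T)+T\log(1/\epsilon))$. Szehr, Reeb and Wolf [3] use the whole spectrum, through the Blaschke product of the minimal polynomial and power-boundedness. Our reflection across the unit circle is related to their approach. The additional ingredient is Lemma 3.2, which uses the nonnegativity of the entries. By definition, $K$ is also the mean length of a stopping rule that reaches $\pi$ [9], but that fact concerns a random time rather than a fixed one.

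**Slow convergence with a large gap.** The winning streak chain [5], Jerison's Example 2.4 [2] and the matrices of Mehta and Schulman [4] show that a large eigenvalue gap does not force fast convergence. Our construction takes its reset mechanism from the first of these. It is unweighted, places the error on the diagonal at the node chosen by TreeMC, and matches the upper bound beyond the leading term.

## 7 Conclusion

We proved that length $K+O(\sqrt{KT\Lambda}+T\Lambda)$ suffices for the diagonal of the fundamental matrix of every finite irreducible aperiodic chain. Digraphs of out-degree two show that the leading term is exact in the worst case. They also show that the remaining terms have the right order when $T$ is large and $K$ lies between $T$ and $T^2$, up to constant factors. We have not determined the best constants in those terms, or their optimal order on unweighted digraphs when $K$ is much larger than $T^2$.

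## A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 3.1

If $|y|\le\lambda$, then
$$\operatorname{Re}\frac1{1-y}=\frac{1-\operatorname{Re}y}{|1-y|^2}\ge\frac1{T|1-y|^2}. \tag{9}$$
In particular, $\sum_{i\ge2}|1-\lambda_i|^{-2}\le KT$.

(a) Since $|1/x-\lambda_i|\ge|1-\lambda_i|$, we have
$$\Big|\frac1{1-x\lambda_i}-\frac1{1-\lambda_i}\Big|=\frac{(1-x)|\lambda_i|}{|1-x\lambda_i|\,|1-\lambda_i|}\le\frac{1/x-1}{|1-\lambda_i|^2}.$$
Sum over $i\ge2$.

(b) By (9) and $\operatorname{Re}\frac1{1-w}>0$, the sum is at most $T\operatorname{Re}\operatorname{Tr}R(w)$. Every $\operatorname{Tr}P^k$ is nonnegative, so $\operatorname{Re}\operatorname{Tr}R(w)\le\operatorname{Tr}R(r)$.

(c) The first inequality holds term by term. If $\sigma$ is the first return time to $i$, the renewal equation gives $1/R(x)_{ii}=\mathbb E[1-x^\sigma]$. The quotient $(1-x^\sigma)/(1-x)$ is nondecreasing in $x$. Hence $(1-x)R(x)_{ii}$ is nonincreasing, which is the second inequality. ∎

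### A.2 Proof of Lemma 3.3

Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the singular values of $I-B$. Then
$$\sum_j(\sigma_j^2-1-\log\sigma_j^2)=\|B\|_{\mathrm F}^2-2\operatorname{Re}\operatorname{Tr}B-2\log|\det(I-B)|.$$
Every term on the left is nonnegative, and the last one is at least $-1+2\log\|(I-B)^{-1}\|$. Express the trace and determinant through the $\zeta_i$ and rearrange. ∎

### A.3 Proof of Theorem 3.5

We have $\sum_{k>l}e^{-\theta k}\le e^{-\theta l}/\theta$. By Theorem 3.4, both quantities in the statement are therefore at most
$$50\,\theta^{-3}\exp\big(18\theta^2KT-\theta(l-K)\big).$$
Choose
$$\theta=\min\Big\{\frac1{4T},\ \sqrt{\frac\Lambda{6KT}}\Big\}.$$
Since $\Lambda\ge1$, we have $1/\theta\le4(K+T)$. Thus $50\theta^{-3}\le(20(K+T))^3\le\epsilon e^{3\Lambda}$. Moreover,
$$18\theta KT+\frac{3\Lambda}\theta\le6\sqrt6\,\sqrt{KT\Lambda}+12T\Lambda\le l-K.$$
The exponential factor is at most $e^{-3\Lambda}$, as required. ∎

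### A.4 Proof of Lemma 4.1

Every node reaches $\star$ by reading ones. From $\star$, the walk reaches $(1,0)$, then every $(x,0)$, and then every $(x,j)$. The loop at $\star$ gives aperiodicity.

Let $e_v$ be the unit row vector of node $v$. For $1\le x\le N$, let $\mathcal V_x$ be the span of the vectors $e_{(y,j)}-e_{(N,j)}$ with $x\le y<N$ and $0\le j<h+b$. Each $\mathcal V_x$ is invariant under right multiplication by $P$, and $\mathcal V_N=\{0\}$.

On the quotient $\mathbb R^n/\mathcal V_1$, the matrix $P$ acts as the chain of levels. The last $h+b$ bits determine the level, so this chain has the eigenvalue $1$ and $h+b$ zero eigenvalues.

On each of the $N-1$ quotients $\mathcal V_x/\mathcal V_{x+1}$, the matrix $P$ acts as the same matrix $Q$, indexed by $0,\dots,h+b-1$. Its nonzero entries are $Q_{j,j+1}=1/2$ for $j<h+b-1$ and $Q_{j,0}=1/2$ for $j<h$. All cycles of $Q$ pass through $0$, so
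$$D(z):=\det(I-zQ)=1-\sum_{j=1}^h(z/2)^j.$$
We have $D(1)=1/U$ and $-D'(1)=2-(h+2)/U$. Hence
$$\operatorname{Tr}\big((I-Q)^{-1}\big)=h+b-\frac{D'(1)}{D(1)}=\mu+b.$$
Summing over the quotients gives $K=h+b+(N-1)(\mu+b)$, which is the stated formula. Since $N,U\ge4$, it also gives $K\ge(N-1)\mu\ge NU$.

By the Perron–Frobenius theorem, $\lambda=1/z_0$, where $z_0>1$ is the positive root of $D$. From
$$1=\sum_{j=1}^h(z_0/2)^j\ge z_0(1-1/U),$$
we get $T\ge U$. The identity $(1-z/2)D(z)=1-z+(z/2)^{h+1}$ gives $1-\lambda=z_0^h/(2U)\ge1/(2U)$. Hence $T\le2U$. ∎

### A.5 Proof of Lemma 4.3

Split the bits into blocks of the form $1^j0$. Each block is long with probability $1/U$, independently of the others, and contains at least one bit. Thus, for every integer $t\ge0$,
$$\Pr(W_1>t)\ge(1-1/U)^t\ge4^{-t/U}. \tag{10}$$
From any current run length, the mean remaining wait is at most $\mu<2U$. Applying Markov's inequality repeatedly gives $\Pr(W_1>4Uj)\le2^{-j}$.

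The centered variables $Z_i=(W_i-\mu)/U$ therefore have variance at least $1/64$, and their fourth moments are bounded by an absolute constant. A sum $Z$ of $k$ of them satisfies $\mathbb EZ^2=\Theta(k)$ and $\mathbb EZ^4=O(k^2)$. Hölder's inequality gives
$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}=\Omega(\sqrt k).$$
By the Paley–Zygmund inequality, there are absolute constants $c_1,p_1>0$ with $\Pr(Z\ge c_1\sqrt k)\ge p_1$ for every $k\ge1$.

If $m\le M$, partition the $M$ variables into $m$ groups, each of size at least $M/(2m)$. With probability at least $p_1^m$, every group satisfies the preceding bound. In that event,
$$S_M-M\mu\ge c_1U\sqrt{Mm/2}\ge\frac{c_1}{2\sqrt2}\,U\big(\sqrt{Mm}+m\big).$$

If $m>M$, then (10) gives $W_1>3Um$ with probability at least $64^{-m}$. In that event,
$$S_M-M\mu\ge3Um-2UM\ge Um\ge\tfrac12U\big(\sqrt{Mm}+m\big).$$
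The two cases prove the lemma. ∎
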